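\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf The averaged first return law\\ on sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a random walk first returns to its starting point at time $t$, averaged over \ER graphs with $N$ vertices and mean degree $c$. For every fixed $c>1$ and $1\ll t=O(N)$, we prove that it equals, with vanishing relative error, the first return probability on the Poisson Galton--Watson tree plus a mixture of exponentials of size $1/N$. For $1\ll c\le N^{1/3}$ the same holds at all times $2\le t=O(N)$, with a single exponential. We evaluate the tree term as $c\to\infty$, with vanishing relative error for $t=O(c)$ and to leading order in the exponent for all $t$. The Catalan law predicted by the $1/c$ expansion holds until $t=4c/\log(c/8)+O(1)$ and then fails within a bounded number of steps. An infinite cascade of regimes follows, in which returns are dominated by pendant paths of $2,3,4,\ldots$ vertices. For $\delta\log N\le c\le N^{1/3}$, with any fixed $\delta>0$, the results combine into one explicit asymptotic formula for all times $2\le t=O(N)$.
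\end{abstract}

\section{Introduction}

A random walker on a large network can come back to its starting point by retracing its steps, or it can get lost and hit that point again by chance. The distribution of the first return time records the competition between these two mechanisms. For random regular graphs, Tishby, Biham and Katzav \cite{TBK} worked out both contributions. The first is expressed through the Catalan numbers $C_n=\frac1{n+1}\binom{2n}{n}$, and the second is an exponential on the scale of the graph size.

On \ER graphs the degrees fluctuate, and the picture has remained incomplete. Tree approximations were developed in \cite{MK,MS}, and a combination of a tree computation with a mean-field tail was proposed and tested numerically in \cite{HLC}. Our starting point is the work of Evnin and Horinouchi \cite{EH}. Let each edge between $N$ vertices be present with probability $c/N$. Let $F(t)$ be the probability that simple random walk from a fixed vertex $o$ first returns at time $t$, with $F=0$ if $o$ is isolated, and let $\av{\cdot}$ denote the average over graphs. A supersymmetric saddle point computation at $N=\infty$ led in \cite{EH} to the estimate
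\beq\label{EH}
\av{F(2n)}\approx\frac{C_{n-1}}{c(c+1)^{n-1}}
\eeq
and to its next correction in $1/c$. Such an expansion does not say how long (\ref{EH}) remains valid, what replaces it, or how it joins the returns that need a finite graph. At the opposite extreme, where $N\to\infty$ is followed by $t\to\infty$ at fixed $c$, averaged return probabilities on the infinite component decay as $\exp(-\Theta(t^{1/3}))$. This was completed by Heydenreich, M\"uller and Terveer \cite{HMT}, following \cite{Piau,Virag,MSt}.

We determine here how these regimes fit together. Write $a(t)$ for the limit of $\av{F(t)}$ as $N\to\infty$ at fixed $c$ and $t$. Theorem~\ref{thmN} states that
\beq\label{law}
\av{F(t)}=(1+o(1))\Big[a(t)+\frac1N\,\Phi(t/N)\Big].
\eeq
At any fixed $c>1$ this holds uniformly for $1\ll t=O(N)$, with $\Phi$ the mixture of exponentials (\ref{Phi}). For $1\ll c\le N^{1/3}$ it holds for all $2\le t=O(N)$, with $\Phi(s)=e^{-s}$. The error is relative, so (\ref{law}) also covers the crossover between its two terms. Theorem~\ref{thmcasc} evaluates the first term as $c\to\infty$, uniformly for $n=O(c)$:
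\beq\label{casc}
a(2n)=(1+o(1))\Big[\frac{C_{n-1}}{c^n}+\sum_{k\ge2}P_k(n)\Big],\qquad
P_k(n)\equiv\frac2k\,c^{k-1}e^{-kc}\sin^2\frac\pi{2k}\,\cos^{2n-2}\frac\pi{2k}.
\eeq
Theorem~\ref{thmlog} gives the leading behavior of $\log a(2n)$ at large $c$ for all $n$. The terms $P_k$ come from pendant paths attached to the starting vertex. At fixed $n$ they are smaller than every power of $1/c$, yet they overtake (\ref{EH}) already at $n\sim2c/\log c$.

Linear chains are familiar as the source of Lifshitz tails \cite{BR,KKM}. They also govern the spectral gap of the ordinary graph Laplacian at logarithmic degree \cite{DR}, and related transitions for the normalized Laplacian were conjectured in \cite{HKP}. The main work behind (\ref{casc}) is to show that nothing else contributes, even at the level of prefactors.

We proceed as follows. Section~\ref{secgen} collects the generating functions we need. Section~\ref{seccat} controls the Catalan term at growing times, and section~\ref{seccasc} identifies the traps that replace it. Section~\ref{seclong} treats arbitrarily long times through the spectrum of the normalized Laplacian. In section~\ref{secloop} we turn to finite graphs and isolate the coefficient of $1/N$. Section~\ref{secbulk} deals with times beyond a small power of $N$. In section~\ref{seclaw} we evaluate the $1/N$ coefficient on a smaller auxiliary graph and obtain (\ref{law}). Section~\ref{secout} lists some remaining questions.

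\section{Passage generating functions on trees}\label{secgen}

We write $A_{uv}$ for the adjacency matrix, $D_v$ for the degrees, and $Z$ for a Poisson variable of mean $c$. As $N\to\infty$ at fixed $c$, the neighborhood of $o$ converges to the Galton--Watson tree $T$ with offspring law $Z$. Thus $a(t)$ is the average of $F(t)$ over $T$. It vanishes for odd $t$, and
\beq
a(2n)=(1-e^{-c})\,a_n ,
\eeq
where $a_n$ is the same average on the \emph{planted} tree: $o$ has a single child $v_1$, whose descendants form a copy of $T$. A trajectory from $o$ up to its first return is called an \emph{excursion}.

Let $q$ be the probability that $T$ is finite, and $G(t)$ the probability for the walk to be at $o$ at time $t$. If $o$ has at least two children, a child not chosen at the first step has infinitely many descendants with probability $1-q$, independently of the excursion. Hence
\beq\label{FG}
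(1-q)\Pr(Z\ge2)\,a_n\le\av{G(2n)\,1_{|T|=\infty}}.
\eeq

For a vertex set $S$, let $\lambda(S)$ be the norm of the matrix $A_{uv}/\sqrt{D_uD_v}$ restricted to $S$. Degrees always refer to the whole graph. The probability to be back at $v\in S$ at time $t$ without having left $S$ is at most $\lambda(S)^t$. For connected $S$, the generating function of these probabilities has radius of convergence $1/\lambda(S)$, see \cite[chapter 6]{LP}.

On a rooted tree, let $H_v(z)$ be the generating function of the time needed to pass from $v$ to its parent. We allow the walk to be killed on a set of vertices, where we put $H=0$. Decomposition at the first step gives
\beq\label{rec}
H_v=\Big(\frac{D_v}z-\sum_{u\text{ child of }v}H_u\Big)^{-1}.
\eeq
At the root, the right-hand side multiplied by $D_v/z$ is the generating function of all returns. These are identities of formal series. They also hold at a given $z>0$ whenever the $H_u$ converge and the bracket is positive. Whenever we argue by induction in (\ref{rec}) on an infinite tree, we kill the walk beyond a finite depth and then remove this cutoff by monotone convergence.

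A \emph{pendant path} consists of $k$ non-root vertices, each of which has the next as its only child, the last being a leaf. For $k\ge2$ the walk on it is the walk on $\{0,\ldots,2k\}$, absorbed at both ends and folded at the midpoint. Diagonalizing by sines, we find that its norm is
\beq
\lambda_k\equiv\cos\frac\pi{2k},
\eeq
and that the event that $v_1$ starts such a path contributes to $a_n$ exactly
\beq\label{path}
c^{k-1}e^{-kc}\,\frac1k\sum_{j=1,3,\ldots,2k-1}\sin^2\frac{\pi j}{2k}\,\cos^{2n-2}\frac{\pi j}{2k}.
\eeq
The first and last terms add up to $P_k(n)$. So (\ref{path}) is asymptotic to $P_k(n)$ as $n\to\infty$ at fixed $k$, and for all $c$ and $n$,
\beq\label{lower}
a_n\ge\sum_{k\ge2}P_k(n).
\eeq
Pendant paths are the best traps of their size. This is a discrete relative of Nicaise's inequality \cite{Nicaise}, and we need it in the following form.

\begin{lemma}\label{lemFK}
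Let $S$ be a connected set of $k$ non-root vertices of a tree, and let $v$ be its top, the vertex closest to the root.

(i) Let $0<k\theta<\pi/2$ and $z=1/\cos\theta$. If $H_u\le\cos\theta$ for every child $u\notin S$ of a vertex of $S$, then $H_v\le\cos\theta+\sin\theta\tan k\theta$.

(ii) If $k\ge2$ and $S$ is not a pendant path, then $\lambda(S)\le\lambda_k-\eta_k$, where $\eta_k>0$ depends only on $k$.
\end{lemma}

\begin{proof}
Put $H_u=\cos\theta+y_u\sin\theta$, and let $s$ be the sum of $y_u$ over the $D_v-1$ children of $v$. The bracket in (\ref{rec}) is $\cos\theta-s\sin\theta$. For $s<\cot\theta$ we get
$$
y_v=\frac{\tan\theta+s}{1-s\tan\theta},
$$
which is strictly increasing in $s$. Children outside $S$ have $y_u\le0$. Induction on $k$ and superadditivity of the tangent give $s\le\tan(k-1)\theta$, so $y_v\le\tan k\theta$. This proves (i).

For (ii), kill the walk on the children outside $S$ and take $\theta=\pi/2k$. Part (i) applies below $v$ and gives $s\le\tan(k-1)\theta=\cot\theta$. Superadditivity is strict, and a killed child has $y_u<0$. The inequality is therefore strict unless $S$ is a pendant path. In that case $H_v$ converges at $z=1/\lambda_k$. By the Perron--Frobenius theorem it diverges at $z=1/\lambda(S)$, so $\lambda(S)<\lambda_k$. Since $\lambda(S)$ decreases when the degrees increase, it suffices to consider the finitely many configurations with at most one child outside $S$. This gives $\eta_k$.
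\end{proof}

\section{The Catalan regime}\label{seccat}

In sections~\ref{seccat}--\ref{seclong}, all asymptotic notation refers to $c\to\infty$. Set
\beq
\Delta\equiv\frac c{\log^3c},\qquad
\omega\equiv\Pr(Z\le\Delta)\le e^{-c}(ec/\Delta)^\Delta=e^{-c+o(c/\log c)}.
\eeq
A vertex is \emph{low} if its degree is at most $\Delta$, and \emph{high} otherwise. In this section and the next we work on the planted tree and count $o$ as high. We shall also use the Chernoff bound $\Pr(Z\le c/2)\le e^{-c/7}$.

\begin{lemma}\label{lemcat}
(i) The excursions that cross each of their edges exactly twice contribute at least $e^{-6n/c}\,C_{n-1}c^{-n}$ to $a_n$.

(ii) Uniformly for $n\le3c/\log c$, the excursions that cross no edge between two low vertices contribute at most $(1+o(1))\,C_{n-1}c^{-n}$.
\end{lemma}

\begin{proof}
(i) Such an excursion is the contour of one of the $C_{n-1}$ plane trees with $n$ vertices rooted at $v_1$. The averaged probability of a plane tree is a product over its vertices. By Jensen's inequality, the factor of a vertex with $k$ children is
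$$
\Big\langle\frac{Z(Z-1)\cdots(Z-k+1)}{(Z+1)^{k+1}}\Big\rangle
=c^k\av{(Z+k+1)^{-k-1}}\ge\frac1c\,e^{-(k+1)^2/c}.
$$
By the cycle lemma, the offspring numbers of a uniform plane tree, after a uniform cyclic shift, form a uniform composition of $n-1$ into $n$ nonnegative parts. A part $k$ has mean less than 1, and the mean of $k(k-1)$ is $2(n-1)(n-2)/(n(n+1))<2$. The mean of $(k+1)^2$ is thus at most 6. Jensen's inequality over plane trees proves (i).

(ii) Kill the walk on edges between low vertices, and regard $f_v=zH_v$ as a series in $x=z^2$. By (\ref{rec}),
\beq\label{fl}
f_v^\ell=\Big(\frac x{D_v}\Big)^{\ell}\sum_{j\ge0}\binom{\ell+j-1}{j}\Big(\frac1{D_v}{\sum_u}'f_u\Big)^j,
\eeq
where the prime omits the low children of a low $v$. Define $Y=D_v^{-1}\sum_u'c/D_u$ and $\kappa=\exp(e^{-c/10})$. We claim that, for large $c$ and every $d\ge1$,
\beq\label{mom}
\av{Y^j\,|\,D_v=d}\le\kappa^j,\qquad 0\le j\le3c/\log c.
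\eeq

Assume this for now, and let $g=\sum_{n\ge1} C_{n-1}\kappa^{n-1}(x/c)^n$, which solves $cg=x/(1-\kappa g)$. We show that $\av{f_v^\ell\,|\,D_v}$ is bounded by $(cg/D_v)^\ell$, coefficient by coefficient, for all $\ell\ge1$ and all orders $n\le3c/\log c$. The proof is by induction on $n$. The coefficient of $x^n$ in (\ref{fl}) involves only $j<n$, and only orders below $n$ of the powers of $f_u$. Given the degrees of $v$ and of its children, the $f_u$ are independent. Expanding the last factor of (\ref{fl}) and using the induction hypothesis, we bound its conditional average by $g^jY^j$. By (\ref{mom}), the whole expression is then bounded by $(x/D_v)^\ell(1-\kappa g)^{-\ell}=(cg/D_v)^\ell$. Part (ii) follows from the case $\ell=1$, since $\av{c/D_v}=1-e^{-c}$.

It remains to prove (\ref{mom}), which is trivial for $d=1$. Write $Y=d^{-1}\sum_{i=1}^{d-1}B_i$, with $B_i=c/D_i$ for an allowed child and $B_i=0$ otherwise. Put
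$$
\xi_i=\min(B_i-1,1),\qquad \zeta_i=(B_i-2)_+,\qquad U=\frac1d\Big(\sum_i\xi_i-1\Big)\ge-1.
$$
Then $Y=1+U+\sum_i\zeta_i/d\le e^U\prod_i(1+e\zeta_i/d)$. With $s=j/d$, independence gives
\beq\label{Yj}
\av{Y^j\,|\,D_v=d}\le e^{-s}\,\big\langle e^{s\xi}(1+e\zeta/d)^j\big\rangle^{d-1}.
\eeq
The variable $\xi$ is at most $\bar\xi=\min(c/D-1,1)$, where $D=1+Z$ is the degree of the child. We have $\av{\bar\xi}\le0$ and $|\bar\xi|\le2|D-c|/c$. The Cauchy--Schwarz inequality and the Poisson moment generating function give, for $s\le c$,
$$
\av{e^{s\xi}}\le1+s^2\av{\bar\xi^2e^{s|\bar\xi|}}\le1+\frac{Ms^2}c\,e^{Ms^2/c}\le e^{2Ms^2/c},
$$
with an absolute constant $M$. Next, $\zeta\le c$, and $\zeta=0$ unless $D<c/2$. Because edges between low vertices are excluded, we also have $\zeta/d\le c/\Delta=\log^3c$. Therefore
$$
\big\langle e^{s\xi}[(1+e\zeta/d)^j-1]\big\rangle\le e^{j+1}cs\,(1+e\log^3c)^je^{-c/7}\le s\,e^{-c/10}.
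$$
So (\ref{Yj}) is at most $\exp(-s+2Msj/c+je^{-c/10})$. Since $j/c\to0$, this proves (\ref{mom}).
\end{proof}

\section{The cascade of pendant paths}\label{seccasc}

We now sort the excursions by the low vertices they visit. Number these vertices $1,\ldots,k$ in order of discovery. The \emph{profile} $S$ of the excursion consists of $k$, the degrees $d_1,\ldots,d_k$, and the adjacencies among these vertices. It determines $\lambda(S)$, which is zero when there are no adjacencies. Each newly visited vertex is low with conditional probability at most $\omega$, so
\beq\label{many}
\Pr(\text{at least $k$ low vertices are visited in $2n$ steps})\le(2n\omega)^k.
\eeq

\begin{lemma}\label{lemprof}
The excursions with a given profile $S$ of size $k$ contribute to $a_n$ at most
$$
(\Delta\omega)^k\Big(\lambda(S)+\frac{2+\sqrt k}{\sqrt\Delta}\Big)^{2n}.
$$
\end{lemma}

\begin{proof}
Encode an excursion by a word in the letters $1,\ldots,k,*$, where $*$ stands for any high vertex. For each step $*\to*$, record also whether it leads toward $o$ or away from it. Reveal each degree when its vertex is first visited. Given a past consistent with the word and the profile, a step that discovers a low vertex has probability at most $\omega$. The other steps obey these bounds:
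$$
\begin{array}{c|c|c|c|c}
i\to j&i\to*&*\to j&*\to*\ \text{toward }o&*\to*\ \text{away from }o\\ \hline
1/d_i&1&1/\Delta&1/\Delta&1
\end{array}
$$
All entries are at least $1/\Delta$. We may thus use the table for the $k$ discovery steps as well, if we include a factor $(\Delta\omega)^k$.

An excursion on a tree crosses each edge equally often in both directions. Each entry can therefore be replaced by the geometric mean over the two directions. The sum over words is then at most $(W^{2n})_{**}$, where $W$ is the symmetric matrix with $W_{ij}=A_{ij}/\sqrt{d_id_j}$, $W_{i*}=\Delta^{-1/2}$ and $W_{**}=2\Delta^{-1/2}$. Its norm is at most $\lambda(S)+(2+\sqrt k)\Delta^{-1/2}$.
\end{proof}

This bound does not distinguish a pendant path attached to $o$ from one lying deeper in the tree. The two have the same exponential order, so we need a finer estimate.

\begin{lemma}\label{lemdeep}
Fix $k\ge2$ and $K$. For $n\le Kc$, the excursions whose low vertices form a single pendant path of $k$ vertices, with top different from $v_1$, contribute $O(P_k(n)/\Delta)$ to $a_n$.
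\end{lemma}

\begin{proof}
Fix the tree, and let $B$ be the set of high vertices other than $o$. For the walk killed outside $B$, induction in (\ref{rec}) at $z=2$ gives
$$
H_v\le(D_v/2-3D_v/\Delta)^{-1}\le3/D_v,
$$
whichever vertex serves as the root. Hence $\lambda(B)\le1/2$. Moreover, the passage within $B$ from $v$ to any prescribed neighbor has generating function at most $3/D_v$ at $z=2$.

Let $S$ be the pendant path, $y$ its top, and $v_1,\ldots,v_h\in B$ the vertices between $o$ and $y$. The sets $S$ and $B$ are coupled by the single matrix element $(2D_{v_h})^{-1/2}$. Comparison with a $2\times2$ matrix gives
$$
\lambda(B\cup S)\le\lambda_k+\frac1{2D_{v_h}(\lambda_k-1/2)}\le\Lambda\equiv\lambda_k+\frac3{D_{v_h}}.
$$
Cut the excursion at its first and last visits to $y$. A middle part of duration $r$ has probability at most $\Lambda^r\le\Lambda^{2n}2^{2n-r}$. The two outer parts are then bounded by their generating functions at $z=2$. The contribution of $S$ is at most
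$$
2\Lambda^{2n}\prod_{i=1}^h\frac9{D_{v_i}^2}\le2\lambda_k^{2n}\,e^{9Kc/D_{v_h}}\prod_{i=1}^h\frac9{D_{v_i}^2}.
$$
Now sum over $y$ and average, one generation at a time. Each $v_i$ has fewer than $D_{v_i}$ children, so the total is at most
$$
2\lambda_k^{2n}\,c^{k-1}e^{-kc}\,\av{e^{9Kc/D}1_{D>\Delta}}\sum_{h\ge1}(9/\Delta)^h,\qquad D=1+Z.
$$
The remaining average is at most $e^{18K}+e^{9K\log^3c-c/7}=O(1)$.
\end{proof}

\begin{theorem}\label{thmcasc}
For every fixed $K$, formula (\ref{casc}) holds as $c\to\infty$, uniformly for $1\le n\le Kc$.
\end{theorem}

\begin{proof}
We may work with $a_n$ and take $K$ to be a positive integer. If $n\le c/\log c$, the Catalan term is at least $e^{-c}$. Both $\sum_kP_k(n)$ and the probability of visiting two low vertices are at most $e^{-2c+o(c)}$. Lemma~\ref{lemcat} then gives the result.

Let $c/\log c\le n\le Kc$ and $m=K+2$. We have $P_2(n)=ce^{-2c}2^{-n}\ge e^{-mc}$. The terms $P_k$ with $k>m$ are therefore negligible, and by (\ref{many}) so are the excursions with more than $m$ low vertices.

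For the lower bound, note that an excursion from Lemma~\ref{lemcat}(i) visits $n>m$ non-root vertices, so it cannot stay in a pendant path of at most $m$ vertices. We may thus add its bound to $\sum_{k\le m}P_k(n)$. If $n\le3c/\log c$, then $e^{-6n/c}\to1$. For larger $n$ the Catalan term is $o(P_2(n))$.

For the upper bound, there are $O(\Delta^m)=e^{o(n)}$ profiles to consider. For $j,k\le m$,
$$
(\Delta\omega)^k\le e^{-kc+o(n)},\qquad P_j(n)=e^{-jc+o(n)}\lambda_j^{2n}.
$$
Profiles without adjacencies are covered by Lemma~\ref{lemcat}(ii) when $n\le3c/\log c$. For larger $n$, Lemma~\ref{lemprof} bounds their total by $e^{-(1-o(1))n\log c}=o(P_2(n))$.

In any other profile, of size $k$, let $j\ge2$ be the size of a component of largest norm. We apply Lemmas~\ref{lemFK} and~\ref{lemprof}. If $k>j$, the contribution is at most $e^{-c+o(n)}P_j(n)$. If $k=j$ and the component is not a pendant path, it is at most $e^{o(n)}(1-\eta_j)^{2n}P_j(n)$. Both bounds remain negligible after summing over profiles. What is left is a single pendant path. By Lemma~\ref{lemdeep} we may assume that its top is $v_1$, and then (\ref{path}) bounds the contribution by $(1+o(1))P_k(n)$.
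\end{proof}

Formula (\ref{casc}) locates the end of the Catalan regime to within one value of $n$. For large $n$, Stirling's formula gives
$$
\frac{P_2(n)}{C_{n-1}c^{-n}}\sim4\sqrt\pi\,c\,n^{3/2}e^{-2c}(c/8)^n .
$$
Put $n_c=2c/\log(c/8)$. The terms with $k\ge3$ are negligible for $n\le n_c$. Hence \emph{the ratio of $a(2n)$ to the prediction (\ref{EH}) tends to one uniformly for $n\le n_c-3$, and to infinity uniformly for $n\ge n_c-2$}. The second statement needs only (\ref{lower}).

The later transitions occur on the scale $n\asymp c$. Since $k\mapsto-\log\lambda_k$ is strictly convex, each $P_k$ dominates in turn, and $P_{k+1}$ takes over at
\beq
\frac nc=\frac1{2\log(\lambda_{k+1}/\lambda_k)}\approx2.47,\ 7.73,\ 17.2,\ \ldots\qquad(k=2,3,4,\ldots).
\eeq
At each of these points, the limit of $c^{-1}\log a(2n)$ has a corner as a function of $n/c$. Strictly inside the $k$th range, a walker conditioned to return first at time $2n$ has, with probability tending to one, stepped from $o$ directly into a pendant path of exactly $k$ vertices.

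\section{Long times and the spectral tail}\label{seclong}

For $n\gg c$ the relevant traps grow, and the error term in Lemma~\ref{lemprof} becomes too large. We estimate instead the tail of the averaged spectral measure $\mu$, defined by
$$
\av{G(t)\,1_{|T|=\infty}}=\int\lambda^t\,d\mu(\lambda).
$$
Here we work on $T$, and $o$ is low or high according to its degree, like any other vertex.

\begin{lemma}\label{lemtail}
Uniformly in $k\ge2$, we have $\mu(|\lambda|>\lambda_k)\le e^{-(1-o(1))ck}$.
\end{lemma}

\begin{proof}
We use a core construction of the kind found in \cite{CO}. Let $r=\lceil\sqrt c\,\rceil$. Mark all low vertices, and then, in successive rounds, every vertex with at least $r$ marked neighbors. Call the components of the marked set \emph{clusters}.

By induction on the round, each marked vertex lies in a finite connected set within which every high vertex has at least $r$ neighbors. Suppose that $o$ lies in a cluster of at least $k$ vertices. Taking a union of such sets, we find one that contains $o$ and has size $j\ge k$. It is a tree, so it has at most $2j/r$ high vertices. The expected number of $j$-vertex subtrees containing $o$ is $c^{j-1}j^{j-1}/j!\le(ec)^j$. By the Mecke formula, the numbers of additional children at the vertices of such a subtree are independent copies of $Z$. Hence
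\beq\label{clus}
\Pr(o\text{ lies in a cluster of size at least }k)\le\sum_{j\ge k}(2ec)^j\omega^{j(1-2/r)}\le e^{-(1-o(1))ck}.
\eeq

Let $T$ be infinite, and delete all clusters of size at least $k$. We claim that the remaining set has norm at most $\lambda_k$. Each of its components contains an unmarked vertex, which we take as the root. Put $\theta=\pi/2k$ and $z=1/\cos\theta$. By induction, $H_v\le1/4$ at unmarked vertices and $H_v\le2$ at the tops of clusters. At a top this follows from Lemma~\ref{lemFK}(i), since $\cos\theta+\sin\theta\tan(k-1)\theta=2\cos\theta$. An unmarked vertex is high and has fewer than $r$ marked neighbors, so the bracket in (\ref{rec}) is at least
$$
D_v/\sqrt2-D_v/4-2r\ge4.
$$
The same bound at the root shows that the return generating function converges. This proves the claim.

The law of $T$ is unimodular. Consequently, $M\mapsto\av{M_{oo}1_{|T|=\infty}}$ is a finite normal trace on the von Neumann algebra of bounded operators on $\ell^2(T)$ that do not depend on the choice of root \cite[section 5]{AL}. Consider the spectral projection of $A_{uv}/\sqrt{D_uD_v}$ onto $(\lambda_k,1]$. By the claim, restriction to the deleted vertices is injective on its range. By polar decomposition, its trace is at most that of the projection onto the deleted vertices, which is bounded by (\ref{clus}). The interval $[-1,-\lambda_k)$ is treated in the same way.
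\end{proof}

\begin{theorem}\label{thmlog}
As $c\to\infty$, uniformly in all $n\ge1$,
\beq\label{loglaw}
-\log a(2n)=(1+o(1))\min\Big\{n\log c,\ \min_{k\ge2}\big(kc-2n\log\lambda_k\big)\Big\}.
\eeq
\end{theorem}

\begin{proof}
It suffices to consider sequences along which $n/c$ is bounded or tends to infinity. The first case follows from Theorem~\ref{thmcasc}. In the second, the minimum in (\ref{loglaw}) is asymptotic to
$$
J\equiv\min_{x>0}\Big(cx+\frac{\pi^2n}{4x^2}\Big)=\frac32\Big(\frac{\pi^2}2\Big)^{1/3}c^{2/3}n^{1/3},
$$
and $c\ll J\ll n$. The bound $a_n\ge e^{-(1+o(1))J}$ follows from (\ref{lower}). Conversely, Lemma~\ref{lemtail} shows that $\mu$ has no mass at $\pm1$. Together with (\ref{FG}) and $\lambda_k\le e^{-\pi^2/8k^2}$, it gives, for any fixed $\eta>0$ and large $c$,
$$
\frac{a_n}2\le2^{-n}+\sum_{k\ge2}\lambda_{k+1}^{2n}e^{-(1-\eta)ck}\le2^{-n}+e^{-(1-2\eta)(J-c)}\sum_{k\ge2}e^{-\eta ck}.
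$$
Letting $\eta\to0$ completes the proof.
\end{proof}

We record two consequences. For large $c$, (\ref{loglaw}) implies $a(2n)\le c^{-n^{1/3}/2}$, so
\beq\label{decay}
a(t)\le e^{-t^{1/3}}\quad\text{for all }t,\qquad\qquad\sum_ta(t)\to0\quad(c\to\infty).
\eeq
At fixed $c>1$, Theorem~1.1 of \cite{HMT} bounds the right-hand side of (\ref{FG}) by $e^{-\gamma n^{1/3}}$ with some $\gamma=\gamma(c)>0$. In both settings, $a(t)$ decays faster than every power of $t$.

\section{A loop expansion on finite graphs}\label{secloop}

We return to the graph with $N$ vertices and edge probability $p=c/N$. Group the excursions of length $t$ in the complete graph into classes that differ by relabeling the vertices other than $o$. For a class, let $v$ and $m$ be the numbers of vertices and edges used. Let $d_x$ be the number of used edges at $x$, and $\ell_x$ the number of departures from $x$. Define the one-loop coefficient
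\beq\label{u}
u(t)\equiv\sum_{\text{classes with }m=v}c^{m}\prod_x\av{(d_x+Z)^{-\ell_x}}.
\eeq
It depends on $c$ and $t$, but not on $N$.

\begin{lemma}\label{lemloop}
Let $c\ge1$. If $\eps\equiv c^2t^4/N$ is small enough, then, with absolute constants,
\beq\label{loop}
\av{F(t)}=(1+O(\eps))\Big[a(t)+\frac{u(t)}N\Big]+O\Big(\frac\eps N\Big).
\eeq
Moreover, $u(t)\le ct^2$.
\end{lemma}

\begin{proof}
A class contributes $(N-1)\cdots(N-v+1)\,p^m\av{\prod_x(d_x+Z_x)^{-\ell_x}}$, where $Z_x$ counts the unused edges of the graph at $x$. Ignoring unused edges between visited vertices gives an upper bound. Requiring their absence gives a lower bound, at the cost of a factor $1-O(t^2p)$. After either change the $Z_x$ are independent binomial variables, and uniformly in $s>0$,
$$
\av{e^{-sZ_x}}=[1-p(1-e^{-s})]^{N-v}=\av{e^{-sZ}}\,e^{O(tp+c^2/N)}.
$$
The function $(d+Z)^{-\ell}$ is a positive mixture of the exponentials $e^{-sZ}$. The class therefore contributes
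$$
(1+O(\eps))\,N^{v-1-m}\,c^m\prod_x\av{(d_x+Z)^{-\ell_x}}.
$$
The classes with $m=v-1$ give $a(t)$, as one sees by letting $N\to\infty$. Those with $m=v$ give $u(t)/N$.

The probability of following a given path is nonincreasing in $A_{xy}$ for any edge $xy$ that the path does not use. Given the path so far, such an edge is thus present with probability at most $p$. Each step therefore closes a new cycle with conditional probability at most $tp$. The classes with $m>v$ need two such steps and contribute at most $(t^2p)^2=\eps/N$. Those with $m=v$ need one, which gives $u(t)\le ct^2$.
\end{proof}

We also need two standard facts about a finite graph in which $o$ is not isolated. First, the spectral theorem for the walk killed at $o$ gives
\beq\label{spec}
F(t)=\int\lambda^{t-2}\,d\nu(\lambda),\qquad t\ge2.
\eeq
Here $\nu$ is a positive measure of mass $F(2)\le1$. It is carried by the eigenvalues of the killed walk on the component of $o$, which lie in $(-1,1)$. In particular, $F(t')\le F(t)$ whenever $t$ is even and $t'\ge t$. Second, Kac's formula reads
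\beq\label{Kac}
\sum_t tF(t)=V/D_o,
\eeq
where $V$ is the sum of the degrees in the component of $o$.

The sum (\ref{u}) is hard to estimate directly at large $t$, because traps of all sizes enter it. We use instead the freedom to choose $N$ in (\ref{loop}). The idea of controlling a $1/N$ coefficient through information at other values of $N$ also appears, in a different form, in the polynomial method of \cite{CGTH}.

\begin{lemma}\label{lemu}
As $c\to\infty$, we have $u(t)=1+o(1)$ uniformly for $3\le t\le c^{1/5}$, and $\sup_tu(t)\le1+o(1)$.
\end{lemma}

\begin{proof}
For $1\le d,\ell\le t\le c^{1/5}$, Jensen's inequality and a Chernoff bound give
$$
(c+t)^{-\ell}\le\av{(d+Z)^{-\ell}}\le(c-c^{2/3})^{-\ell}+e^{-c^{1/3}/2}.
$$
Both sides are $c^{-\ell}\exp O(\ell c^{-1/3})$. Since $\sum_x\ell_x=t$, a class in (\ref{u}) with $v=t-j$ has weight $(1+o(1))c^{-j}$. Exactly $j$ of its first $t-1$ steps lead to previously visited vertices, so there are at most $t^{2j}$ such classes. For $j=0$ there is exactly one, the simple cycle. This proves the first statement.

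Now let $t\ge c^{1/6}$ be even and $t\le t'\le t^2$. Choose $N=t^{21}$, so that $\eps\le1/t$ at both times. Combining $\av{F(t')}\le\av{F(t)}$ with (\ref{loop}) and (\ref{decay}), we obtain
$$
u(t')\le(1+O(1/t))\,u(t)+O(1/t).
$$
Start from an even $t\in[c^{1/6},c^{1/5}]$ and iterate along $t,t^2,t^4,\ldots$ The errors add up to $o(1)$.
\end{proof}

\section{Returns through the bulk of the graph}\label{secbulk}

From now on $N\to\infty$ in one of two regimes:
$$
\text{(a) $c>1$ is fixed;}\qquad\qquad\text{(b) $c\to\infty$ and $c\le N^{1/3}$.}
$$
Let $\beta$ be the probability that the walk on $T$ never returns to $o$, with $\beta=0$ on finite trees. Thus $D_o\beta$ is the effective conductance from $o$ to infinity. With $\bar c=c(1-q^2)$, define
\beq\label{Phi}
\Phi(s)\equiv\frac1{\bar c}\,\big\langle D_o\beta^2\,e^{-sD_o\beta/\bar c}\big\rangle\quad\text{in regime (a)},\qquad\Phi(s)\equiv e^{-s}\quad\text{in regime (b)}.
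\eeq
This function is continuous, and it is positive because $T$ is transient when it is infinite. Let $t_1$ be the smallest even integer exceeding $N^{1/20}$. In both regimes, $\eps\to0$ uniformly for $t\le t_1$.

\begin{lemma}\label{lembulk}
In both regimes and for every fixed $K$, we have $N\av{F(t)}=\Phi(t/N)+o(1)$ uniformly for $t_1\le t\le KN$.
\end{lemma}

Approximate exponentiality of rare hitting times is a classical theme \cite{Keilson,AB}. In regime (b) we use the principle that a mixture of exponentials with the moments of a single exponential must be close to it. In regime (a) we use a spectral gap, together with a separate bound that prevents rare graphs from dominating the average.

\begin{proof}[Proof in regime (b)]
Let $d\rho=N\lambda^{t_1-2}\,d\av{\nu}$, a positive measure, and put $y=N(1-\lambda)$. By (\ref{spec}),
\begin{align*}
\int d\rho&=N\av{F(t_1)}\le1+o(1),\\
\int y^{-1}d\rho&=\sum_{t\ge t_1}\av{F(t)}=1-o(1),\\
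\int y^{-2}d\rho&=\frac1N\sum_{t\ge t_1}(t-t_1+1)\av{F(t)}\le1+o(1).
\end{align*}
The first line follows from (\ref{decay}) and Lemmas~\ref{lemloop} and~\ref{lemu}. So does the second, since the walk returns with certainty unless $o$ is isolated. The third follows from (\ref{Kac}), because $\av{V\,|\,D_o}\le2D_o+cN$ and $\av{D_o^{-1}1_{D_o\ge1}}=(1+o(1))/c$.

Combining the three lines gives $\int(1-1/y)^2d\rho=o(1)$. The Cauchy--Schwarz inequality also gives $\int d\rho\ge1-o(1)$. So $\rho$ converges to a unit mass at $y=1$, and
$$
N\av{F(t)}=\int(1-y/N)^{t-t_1}d\rho=e^{-t/N}+o(1).\qedhere
$$
\end{proof}

\begin{proof}[Proof in regime (a)]
\emph{Step 1: uniform integrability.} The expected number of connected sets of $k\le\eta N$ vertices with at most $\eta k$ outgoing edges is at most
$$
N(ec)^k\Pr\big(\mathrm{Bin}(k(N-k),p)\le\eta k\big)\le N\big[ec\,e^{-c(1-\eta)}(ec/\eta)^\eta\big]^k,
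$$
as follows by counting spanning trees. Since $ce^{1-c}<1$, we can fix $\eta>0$ so that the last bracket is less than 1. Put $L=\log^2N$. Outside an event of probability $o(1/N)$, there is no such set with $k\ge L$, and all degrees are at most $L$. We discard that event, which changes $N\av{F(t)}$ by $o(1)$.

Let $S$ be a set of at most $\eta N$ vertices in the component of $o$, with $o\notin S$. Each component of $S$ has an outgoing edge. By the preceding paragraph, the number of edges leaving $S$ is therefore at least $L^{-2}\sum_{v\in S}D_v$. The same holds for all subsets of $S$, so Cheeger's inequality \cite[chapter 6]{LP} gives
\beq\label{cheeger}
\lambda(S)\le1-\tfrac12L^{-4}.
\eeq

For $v\ne o$, let $\varphi_t(v)$ be the probability of first reaching $o$ from $v$ at time $t$. Then $\varphi_{t+1}=Q\varphi_t$, where $Q$ is the transition matrix killed at $o$, and $\sum_vD_v\varphi_t(v)\le D_o$. Put $h=2D_o/(\eta N)$ and $\psi_t=(\varphi_t-h)_+$. Each $\psi_t$ is supported on at most $\eta N/2$ vertices, and $\psi_{t+1}\le Q\psi_t$. Apply (\ref{cheeger}) to the union of two consecutive supports. The norm $(\sum_vD_v\psi_t(v)^2)^{1/2}$, which is initially at most $\sqrt L$, then contracts by a factor $1-\frac12L^{-4}$ at each step. Since $F(t)$ is an average of values of $\varphi_{t-1}$,
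\beq\label{UI}
NF(t)\le2D_o/\eta+o(1),\qquad t\ge t_1.
\eeq
The second moment of $D_o$ is bounded, so it remains to find the limit of $NF(t)$ in distribution.

\emph{Step 2: the spectrum of a typical graph.} The following known facts hold with probability tending to one, for some $\gamma=\gamma(c)>0$.
\begin{enumerate}
\item The giant component has degree sum $V=(1+o(1))\bar cN$. The other components have $O(\log N)$ vertices, and those that are not trees contain $o(N)$ edges in total \cite[chapter 5]{JLR}.
\item The mixing time of the giant component is $O(\log^2N)$ \cite{FR,BKW}. Hence its second largest transition eigenvalue is at most $1-\gamma/\log^2N$.
\item At least $\gamma N$ edges must be removed to make the graph bipartite. This is proved in \cite{GKK} for fixed $c$ slightly above 1, and it is monotone in $c$.
\end{enumerate}
The smallest eigenvalue of the giant component is then at least $-1+\log^{-3}N$. Otherwise, its eigenvector $\psi$, normalized by $\sum_vD_v\psi_v^2=V$, would satisfy $\sum_{uv}(\psi_u+\psi_v)^2\le V/\log^3N$, where the sum runs over edges. The same bound holds for $\sum_{uv}(|\psi_u|-|\psi_v|)^2$. By fact 2, only $o(N)$ edges touch a vertex with $|\psi_v|<1/2$. Only $o(N)$ of the other edges join vertices of equal sign. This contradicts facts 1 and 3.

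\emph{Step 3: the leading eigenvalue.} Suppose that $o$ lies in the giant component, and let $\lambda$ be the top eigenvalue of the killed walk. By interlacing, all its other eigenvalues have modulus at most $1-\log^{-3}N$. So (\ref{spec}) gives, for some $b\ge0$,
$$
F(t)=b(1-\lambda)\lambda^{t-t_1}+O\big(e^{-t/\log^3N}\big),\qquad t\ge t_1.
$$
Summation shows that $b=\beta_N+o(1)$, where $\beta_N\equiv\sum_{t\ge t_1}F(t)$. Kac's formula gives $b/(1-\lambda)=V/D_o+O(t_1)$, and hence $N(1-\lambda)=(1+o(1))\,bD_o/\bar c$. Therefore, in probability,
\beq\label{quenched}
NF(t)=\frac{D_o\beta_N^2}{\bar c}\exp\Big(-\frac{D_o\beta_N}{\bar c}\,\frac tN\Big)+o(1).
\eeq
If $o$ lies in a small component, (\ref{cheeger}) shows that $NF(t)$ and $\beta_N$ are both $o(1)$, so (\ref{quenched}) still holds.

Finally, $\beta_N=1_{D_o\ge1}-\sum_{t<t_1}F(t)$. For fixed $R$, the terms with $t\le R$ depend on a bounded neighborhood of $o$. By Lemma~\ref{lemloop}, the remaining terms have total average at most $2\sum_{t>R}a(t)+o(1)$. Thus $(D_o,\beta_N)$ converges in distribution to $(D_o,\beta)$ on $T$. Averaging (\ref{quenched}) with the help of (\ref{UI}), along any sequence on which $t/N$ converges, proves the lemma.
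\end{proof}

\section{The first return law}\label{seclaw}

Lemma~\ref{lembulk} starts at a power of $N$. The two terms of (\ref{law}) cross much earlier, at times of order $\log^3N$ when $c$ is fixed. We reach those times by applying the lemma to a smaller graph, which has the same coefficient $u(t)$.

\begin{theorem}\label{thmN}
Fix $K$, let $N\to\infty$, and let $\Phi$ be given by (\ref{Phi}). The formula
$$
\av{F(t)}=(1+o(1))\Big[a(t)+\frac1N\,\Phi(t/N)\Big]
$$
holds uniformly in each of the following ranges.

(a) For fixed $c>1$: all even $t$ with $2\le t\le KN$, and all odd $t$ with $T_N\le t\le KN$, where $T_N$ is any sequence tending to infinity.

(b) For $c\to\infty$ with $c\le N^{1/3}$: all $t$ with $2\le t\le KN$.
\end{theorem}

\begin{proof}
Let $t\to\infty$, either with $c$ fixed or with $c\to\infty$ and $t\ge c^{1/5}$. Consider the auxiliary graph with $N'=t^{15}$ vertices and the same $c$. It satisfies $c\le(N')^{1/3}$ and $\eps\le1/t$, and $t$ exceeds its value of $t_1$. Lemmas~\ref{lemloop} and~\ref{lembulk} both apply to it. Since $N'a(t)\to0$ and $t/N'\to0$, comparing them gives
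\beq\label{ulim}
u(t)=\Phi(0)+o(1).
\eeq
When $c\to\infty$, Lemma~\ref{lemu} extends (\ref{ulim}) to all $t\ge3$.

Now return to the graph with $N$ vertices. For $t\le t_1$, insert (\ref{ulim}) into (\ref{loop}). The only times in the stated ranges that (\ref{ulim}) misses are bounded even times in (a) and $t=2$ in (b). At those times $u(t)$ is bounded and $a(t)\gg1/N$, so the formula holds as well. For $t\ge t_1$ we have $a(t)=o(1/N)$, and Lemma~\ref{lembulk} applies, because $\Phi$ is bounded below on $[0,K]$.
\end{proof}

For logarithmic or larger degree the answer is fully explicit. Let $\delta\log N\le c\le N^{1/3}$ with $\delta>0$ fixed. By Theorem~\ref{thmlog}, there is a constant $K'=K'(\delta)\ge1$ such that $a(2n)=o(1/N)$ for $n\ge K'c$. The right-hand side of (\ref{casc}) is also $o(1/N)$ there, by (\ref{lower}) and because its Catalan term is less than $P_2(n)$. Theorems~\ref{thmcasc} and~\ref{thmN} then give, uniformly for $1\le n\le KN$,
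\begin{align}
\av{F(2n)}&=(1+o(1))\Big[\frac{C_{n-1}}{c^n}+\sum_{k\ge2}\frac2k\,c^{k-1}e^{-kc}\sin^2\frac\pi{2k}\cos^{2n-2}\frac\pi{2k}+\frac{e^{-2n/N}}N\Big],\label{final}\\
\av{F(2n+1)}&=(1+o(1))\,\frac{e^{-2n/N}}N.\nonumber
\end{align}

The first and last terms of (\ref{final}) are the large-degree forms of the two contributions known for regular graphs \cite{TBK}. The middle term has no counterpart there. For $c=b\log N$ with $b>1/2$, it is always negligible compared with the other two. For $b<1/2$, it dominates on a growing interval of times. The value $1/2$ is also the threshold at which the nonzero eigenvalues of the normalized Laplacian of the giant component cease to concentrate at 1 \cite{HKP}.

\section{Outlook}\label{secout}

At large $c$, three mechanisms account for the averaged first return probability: retracing steps in a typical neighborhood, lingering in a trap, and returning through the bulk. The $1/c$ expansion at fixed time sees only the first. At fixed $c>1$, Theorem~\ref{thmN} reduces the finite graph problem to two quantities on the tree, $a(t)$ and the joint law of $(D_o,\beta)$.

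Several questions remain. For $n\gg c$ we have determined only the exponent of $a(2n)$, and we expect branched traps to enter its prefactor at sufficiently long times. Our large-$c$ results are asymptotic and make no claim of numerical accuracy at the degrees $c=8$ and $c=11$ simulated in \cite{EH}. All our theorems concern the ensemble average. In a single sample, the longer pendant paths may be absent altogether, so the average over starting vertices may show a truncated cascade.

The argument of sections~\ref{secloop}--\ref{seclaw} uses little beyond reversibility, a loop expansion and expansion of the graph. It is a natural candidate for treating other degree distributions, where the lower tail of the degrees should decide which traps replace the pendant paths.

\end{document}
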